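# Learning to Generate from a Single Text without Mixing

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A language model is trained on text written by a source, but it is then run on its own output. We ask how much of a single text is needed to build a generator whose next-token probabilities have mean squared error at most $\epsilon$ along its own infinite output.

Suppose the source has context length $m$ and lies in a known class of pseudo dimension $d$. We prove that $\tilde O(md/\epsilon^2)$ tokens suffice, from any initial context and with no mixing or ergodicity assumption. The generator may lie outside the class, which is unavoidable, and we make no claim about running time. The bound is optimal up to logarithmic factors when $d\gtrsim\ln(m/\epsilon)$ and $d,1/\epsilon\le 2^{cm}$ for a small constant $c$.

If the class misses the source by an excess log loss of at most a known $\alpha$ per token, the expected error grows by $O(\sqrt{m\alpha})$ for a fixed vocabulary. For samples of subexponential length, this is also optimal up to a logarithm. The main step shows that filling in the gaps of a text can be learned at the i.i.d. rate, up to a logarithm, whatever the context length and mixing time.

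## 2 Introduction

Snoeck [2025] models text as the output of a next-token rule $f$ with context length $m$, started arbitrarily and run on its own output. A hypothesis $g$ is scored by $er(f,g)$, its mean squared error on the contexts that $f$ produces in the long run. For pseudo dimension $d$, the uniform convergence bound of that paper uses $\tilde O(mTd/\epsilon^2)$ tokens, where $T$ is a mixing time of $f$. Mixing also enters other bounds of this kind, from Yu [1994] to Ziemann et al. [2024]. It cannot be removed, because a text may end before the source reaches the contexts that matter.

When a model is used to write, however, the contexts it meets are its own. The relevant quantity is then $er(g,f)$, with the two roles exchanged. This is the on-policy error of imitation learning. It looks harder to control, since one mistake can lead the model permanently into contexts about which it knows nothing. The guarantees for generation that we know of do one of three things:

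- query the source on the learner's contexts [Ross et al., 2011];
- use independent trajectories as long as the text to be generated [Rajaraman et al., 2020, Foster et al., 2024, Rohatgi et al., 2025, Xu et al., 2026, Doron-Arad et al., 2026];
- assume mixing [Ciosek, 2022].

There are also results for one trajectory without mixing. Sart [2014] bounds the error on the states already visited, and Han et al. [2023] bound the error on the next symbol. Bensimon et al. [2026] estimate a chain in Rényi divergence rate from a sample nearly linear in its number of transitions, which for text is exponential in $m$. None of these three losses controls $er(g,f)$, as the example in Observation 2 shows.

We determine the worst-case sample complexity of $er(g,f)$ up to logarithms, in the parameter range given in the abstract. It has the form of Snoeck's bound with $T$ deleted. Both the factor $m$ and the exponent of $1/\epsilon$ are necessary, even when $f$ belongs to the class.

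The algorithm keeps every $L$-th context of the sample, learns to fill the gaps between these contexts, and generates by refilling the gaps forever. Several ingredients are borrowed. Conditioning on a separating set to create independence is the coding method of Besag [1974], and infilling is a standard training task [Bavarian et al., 2022]. Using known dynamics to stay near the demonstrations appears in Rajaraman et al. [2020]. Our fitting rule is the $\rho$-estimator of Baraud and Birgé [2018]. It has been applied to subsampled ergodic chains by Lecestre [2023], and to independent autoregressive traces by Dewasurendra (see Doron-Arad et al. [2026]).

The new difficulty is that the law of a filled gap contains a normalizing constant. This constant is a sum over exponentially many strings, so the usual counting argument for pseudo dimension does not apply to it. Lemma 7 shows that it costs nothing. The cancellation used there resembles ranking-based contrastive estimation [Ma and Collins, 2018], but it occurs only in the analysis.

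## 3 Preliminaries

The vocabulary $\mathcal V$ has finite size $V\ge2$. A **source** $f$ with context length $m\ge1$ is given by its normalized logits $F:\mathcal V^m\to\Delta^{\mathcal V}$. Thus $F_u(x)$ is the probability of the token $u$ in the context $x$. We write $P_f(y\mid x)$ for the probability that $f$ continues $x$ with the word $y$.

A **sample** consists of an arbitrary context $x_1$ and tokens $v_1,\dots,v_M$. Here $v_t\sim F(x_t)$, and $x_{t+1}$ is the last $m$ tokens of $x_tv_t$. If the initial context is hidden, the first $m$ tokens can serve as $x_1$. We assume nothing about the irreducibility, periodicity or mixing of $f$.

The learner knows $m$ and a class $\mathcal G$ of sources with context length at most $m$. We regard their logits $G$ as functions on $\mathcal V^m$. Let $d\ge1$ bound the pseudo dimension of the functions $(x,u)\mapsto G_u(x)$. By Sauer's lemma, any $Q$ comparisons of the form $G_u(x)>r$ have at most $(Q+1)^d$ joint outcomes as $g$ ranges over $\mathcal G$. For binary tokens, this pseudo dimension is at most that of the loss class used by Snoeck [2025].

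The excess log loss of $g$ on the sample is

$$\mathcal R(g)=\sum_{t=1}^M\ln\frac{F_{v_t}(x_t)}{G_{v_t}(x_t)},\qquad\text{and we put}\qquad \alpha(g)=\frac{\mathbb E\,\mathcal R(g)}{M}.$$

For distributions $p,q$, let $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. The Hellinger distance $H$ is a metric, and it does not increase when the same randomized map is applied to both arguments. Its square is jointly convex and satisfies

$$\tfrac14\|p-q\|_2^2\le H^2(p,q)\le\min\{2,\mathrm{KL}(p\|q)\}.\tag{1}$$

Let $\pi_g$ be a stationary distribution of the contexts of $g$, and let $\pi_g^{(m+1)}(x,u)=\pi_g(x)G_u(x)$. The **generation error** of $g$ is

$$er(g,f)=\mathop{\mathbb E}_{x\sim\pi_g}\|G(x)-F(x)\|_2^2 .$$

If the logits of $g$ are positive, then $\pi_g$ is unique and $er(g,f)$ is the almost sure long-run average error of $g$ from any prompt. Our algorithm outputs such a source. In the lower bounds, a learner may output a source of any context length, together with any one of its stationary distributions.

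Reciting the sample does not make this error small. For example, every deterministic generator has error $1/2$ against fair coin flips.

**Definition 1.** *A **sequence generation algorithm** for $\mathcal G$ has sample complexity $M_0(\epsilon,\delta)$ if, for every $f\in\mathcal G$, every initial context and every $M\ge M_0(\epsilon,\delta)$, its output $\hat g$ satisfies*

$$\mathbb P[er(\hat g,f)\le\epsilon]\ge1-\delta .$$

*The output need not belong to $\mathcal G$.*

## 4 Main Result

We first record two things that are impossible without mixing. One is to control the original error $er(f,\hat g)$. The other is to generate well with a member of $\mathcal G$, which rules out empirical risk minimization.

**Observation 2.** *There is a class of binary sources with $m=2$ and pseudo dimension at most $2$ with the following property. For every $M$ and every learner, some $f$ in the class, started at $00$, has $\mathbb P[er(f,\hat g)\ge1/40]\ge3/8$. If the learner outputs members of the class, some such $f$ also has $\mathbb P[er(\hat g,f)\ge1/10]\ge3/8$.*

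*Proof.* For $\theta\in(0,1)$ and $\lambda\in\{1/4,3/4\}$, let the probability of the token $1$ be $\theta$ after $00$, $1$ after $10$, and $\lambda$ after $01$ and $11$. Each logit is constant or monotone in one of the two parameters, so the pseudo dimension is at most $2$. The stationary distribution is unique and gives $01$ mass $(1-\lambda)/(2-\lambda)\ge1/5$.

Take $\theta=1/(4M)$. For either $\lambda$, the sample is all zeros with probability at least $3/4$. On that sample, for one of the two values of $\lambda$, the learner has $|\hat G_1(01)-\lambda|\ge1/4$ with probability at least $1/2$. For a member of the class, this difference is then $1/2$. □

Our algorithm learns the following distributions in place of the next-token probabilities.

**Definition 3.** *Let $M=NL$, and cut $v_1,\dots,v_M$ into consecutive blocks $Y_1,\dots,Y_N$ of length $L$. The **anchors** are the contexts $a_i=x_{iL+1}$ for $0\le i\le N$. Let $\Omega_i$ be the set of $y\in\mathcal V^L$ such that $a_{i-1}y$ ends in $a_i$. The $i$-th **bridge** is the distribution*

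$$B_i(y)=\frac{P_f(y\mid a_{i-1})}{Z_i}\quad(y\in\Omega_i),\qquad Z_i=\sum_{y\in\Omega_i}P_f(y\mid a_{i-1}).$$

*For $g\in\mathcal G$, define $B_{g,i}$ and $Z_{g,i}$ in the same way from the smoothed source $\tilde g$, whose logits are $\tilde G_u=(1-\frac1{2M})G_u+\frac1{2MV}$.*

The probability of the anchor sequence is $\prod_iZ_i$. Given the anchors, the blocks are exactly independent, with $Y_i\sim B_i$.

Let $\psi(s)=(s-1)/(s+1)$. The algorithm has three steps.

1. **Fit.** For $g,g'\in\mathcal G$, put
$$S(g,g')=\sum_{i=1}^N\psi\left(\sqrt{B_{g',i}(Y_i)/B_{g,i}(Y_i)}\right).$$
Choose $\bar g\in\mathcal G$ that minimizes $\sup_{g'}S(\bar g,g')$ to within $1$.

2. **Loop.** A *pass* starts in the context $a_0$, writes independent draws from $B_{\bar g,1},\dots,B_{\bar g,N}$, and then writes the $m$ tokens of $a_0$. It ends in the context where it began, so passes can be repeated forever.

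3. **Remove the clock.** Let $n(x,u)$ be the expected number of times that a pass writes $u$ in the context $x$. Put
$$\hat\mu(x,u)=\frac{n(x,u)+V^{-m-1}}{M+m+1},\qquad \hat G_u(x)=\frac{\hat\mu(x,u)}{\sum_{u'}\hat\mu(x,u')},$$
and output the source $\hat g$ with these logits.

A pass enters each context as often as it leaves it. Hence the marginals of $\hat\mu$ on its first $m$ and last $m$ tokens agree. It follows that $\hat g$ has context length $m$, positive logits, and $\pi_{\hat g}^{(m+1)}=\hat\mu$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $f$ be any source with context length $m$, started from any context, and let $\mathcal G$ have pseudo dimension at most $d$. Let $M=NL$ and $\delta\in(0,1)$. Fix $g^*\in\mathcal G$ and put*

$$\Delta=\frac{\max\{\mathcal R(g^*),0\}+d\ln(MV)+\ln(1/\delta)}{M}.$$

*With probability at least $1-\delta$, all of the following hold.*

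*(a) Infilling:*
$$\sum_{i=1}^NH^2(B_{\bar g,i},B_i)\le CM\Delta .$$

*(b) Generation:*
$$er(\hat g,f)\le C\left(\frac{m\ln V}{L}+L\Delta\right).$$
*The same bound holds for the expected squared error per token in each pass of the loop.*

*(c) Fidelity to the sample: if $\nu$ is the conditional expectation, given the anchors, of the empirical distribution of the pairs $(x_t,v_t)$, then*
$$H^2(\pi_{\hat g}^{(m+1)},\nu)\le C\left(L\Delta+\frac mM\right).$$

**Corollary 5.** *(i) Every class of pseudo dimension at most $d$ and context length at most $m$ has a sequence generation algorithm with*

$$M_0(\epsilon,\delta)=O\left(\frac{m\ln V}{\epsilon^2}\left(d\ln\frac{dmV}{\epsilon}+\ln\frac1\delta\right)\right)\qquad(0<\epsilon,\delta<1).$$

*(ii) Let $f$ be any source with context length $m$. If the learner is given a number $\alpha$ with $\alpha(g^*)\le\alpha$ for some $g^*\in\mathcal G$, it can achieve*

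$$\mathbb E\,er(\hat g,f)=O\left(\sqrt{m\ln V\left(\alpha+\frac{d\ln(MV)}{M}\right)}\right).$$

Both terms under the square root are necessary, up to logarithms. The next theorem is proved in Section 5.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold for $\mathcal V=\{0,1\}$, $2^{-cm}\le\epsilon\le c$, and a suitable fixed initial context.*

*(i) Let $d$ be an integer with $C\ln(m/\epsilon)\le d\le2^{cm}$. There is a class $\mathcal G$ of at most $2^d$ sources with context length $m$, hence of pseudo dimension at most $d$, such that every learner given*

$$M\le\frac{c\,md}{\epsilon^2\ln(1/\epsilon)}$$

*tokens has $\mathbb P[er(\hat g,f)>\epsilon]\ge1/3$ for some $f\in\mathcal G$.*

*(ii) There is a single source $g^*$ with context length $m$ such that, for every learner and every $m/\epsilon\le M\le2^{cm}$, some $f$ with context length $m$ has*

$$\alpha(g^*)\le\frac{C\epsilon^2\ln(1/\epsilon)}{m}\qquad\text{and}\qquad\mathbb P[er(\hat g,f)>\epsilon]\ge\frac13 .$$

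The generator cannot cover behavior of $f$ that the sample never reached, by Observation 2. It also copies the anchors, which make up an $O(\epsilon)$ fraction of a pass in Corollary 5(i). It does not, however, collapse onto an easy part of the sample. Fix any statistic $\phi:\mathcal V^{m+1}\to[0,1]$ and apply Hoeffding's inequality to the conditionally independent blocks. Together with part (c), this shows that with probability $1-2\delta$ the long-run average of $\phi$ under $\hat g$ is within $O(\sqrt{L\Delta+m/M})$ of its sample average.

For $f\in\mathcal G$, the bound in part (a) does not depend on $m$. No such bound holds for next-token probabilities, even on the contexts already seen. To see this, start at $0^{m-1}1$. For $s\in\{0,1\}^m$, let $f_s$ write $s_{t+1}$ in the context $0^{m-1-t}1s_{1:t}$ for $0\le t<m$, and flip a fair coin elsewhere. Together with the fair coin source, these form a class of pseudo dimension $1$, because two sets of strings defined by prefixes are nested or disjoint. For uniform $s$, the first $m$ tokens are distributed as fair coins, so every estimator has expected total squared error $\Omega(m)$ on them for some target. This is why the algorithm fits bridges.

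The main step is a lemma about unnormalized models. Its hypothesis concerns only the unnormalized weights.

**Lemma 7.** *Let $Y_1,\dots,Y_N$ be independent, where $Y_i$ has law $B_i$ on a finite set $\Omega_i$. For $g\in\mathcal G$, let $B_{g,i}$ be the distribution on $\Omega_i$ proportional to a positive function $w_{g,i}$. Suppose that, for every set of at most $N^2$ pairs $(i,y)$, the class $\mathcal G$ splits into at most $K$ cells such that*

$$|\ln w_{g,i}(y)-\ln w_{g',i}(y)|\le1/N$$

*on all these pairs whenever $g,g'$ share a cell. Choose $\bar g$ as in Step 1. Then for each fixed $g^*\in\mathcal G$, with probability at least $1-2\delta$,*

$$\sum_iH^2(B_{\bar g,i},B_i)\le72\Lambda+32\ln K+288\ln\frac1\delta+144,\qquad\Lambda=\sum_i\ln\frac{B_i(Y_i)}{B_{g^*,i}(Y_i)}.$$

*Proof of Lemma 7.* **Two elementary inequalities.** Let $q(\tau)=\tau+\tau^2/4$. The function $-\ln(1-\tau)-q(\tau)$ has derivative $\tau(1+\tau)/(2(1-\tau))$, so its minimum on $(-1,1)$ is at $0$. Since $1-\psi(s)=2/(1+s)$, this gives

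$$\ln\frac{1+s}{2}\ge q(\psi(s))\qquad(s>0).\tag{2}$$

Now let $s>0$, $0<\rho\le1$, $\tau=\psi(s)$ and $s'=s/(\rho+s/N)$. Direct calculation gives

$$0\le\psi(s/\rho)-\psi(s')\le\frac2N,\qquad \psi(s/\rho)-\tau=\frac{2s(1-\rho)}{(s+\rho)(s+1)}\ge\frac{(1-\tau^2)(1-\rho)}2 .$$

The slope of $q$ on $[-1,1]$ lies in $[1/2,3/2]$. Applying (2) to $s'$ therefore yields

$$\ln\frac{1+s'}2\ \ge\ q(\tau)+\frac{(1-\tau^2)(1-\rho)}4-\frac3N\ \ge\ \tau+\frac{\tau^2}8+\frac{1-\rho}8-\frac3N.\tag{3}$$

**Cancelling the normalizers.** On the support of $B_i$, put $s_{g,i}(y)=\sqrt{B_{g,i}(y)/B_i(y)}$. Let

$$\rho_{g,i}=\mathbb E\,s_{g,i}(Y_i)=1-\tfrac12H^2(B_{g,i},B_i)\in(0,1].$$

Set $Y_{i1}=Y_i$, and draw further independent copies $Y_{i2},\dots,Y_{iN}$ from $B_i$. Define

$$W_g=\prod_{i=1}^N\frac12\left(1+\frac{s_{g,i}(Y_{i1})}{\frac1N\sum_{j=1}^Ns_{g,i}(Y_{ij})}\right).$$

The normalizing constant of $B_{g,i}$ cancels in the $i$-th ratio.

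Condition on the $N$ unordered multisets $\{Y_{i1},\dots,Y_{iN}\}$. The $Y_{i1}$ are then independent uniform choices from these multisets, so each $W_g$ has conditional mean $1$. Split $\mathcal G$ into cells for the pairs $(i,Y_{ij})$. Within a cell, each ratio changes by a factor of at most $e^{1/N}$, so $W_g\le eW_{g'}$. Hence $\mathbb E\sup_gW_g\le eK$.

Next condition only on $Y_1,\dots,Y_N$. The factors of $W_g$ are independent, and the $i$-th denominator has conditional mean at most $\rho_{g,i}+s_{g,i}(Y_i)/N$. Jensen's inequality gives

$$\mathbb E[W_g\mid Y_1,\dots,Y_N]\ge\prod_i\frac{1+s'_{g,i}}2,\qquad s'_{g,i}=\frac{s_{g,i}(Y_i)}{\rho_{g,i}+s_{g,i}(Y_i)/N}.$$

So the supremum over $g$ of this product also has mean at most $eK$. Write $\tau_{g,i}=\psi(s_{g,i}(Y_i))$ and $h(g)=\sum_iH^2(B_{g,i},B_i)$. By Markov's inequality and (3), with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies

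$$\sum_i\left(\tau_{g,i}+\frac{\tau_{g,i}^2}8\right)+\frac{h(g)}{16}\le4+\ln K+\ln\frac1\delta.\tag{4}$$

**The comparison hypothesis.** Write $s_i^*=s_{g^*,i}(Y_i)$ and $\tau_i^*=\psi(s_i^*)$. We have $-\tau+2\tau^2=\frac72q(\tau)+\frac92q(-\tau)$ and $\psi(1/s)=-\psi(s)$. Applying (2) to $s_i^*$ and to $1/s_i^*$ gives

$$\sum_i\left(-\tau_i^*+2(\tau_i^*)^2\right)\le8\sum_i\ln\frac{1+s_i^*}2+\frac94\Lambda\le8\ln\frac1\delta+\frac94\Lambda.\tag{5}$$

The last inequality holds with probability at least $1-\delta$, because $\prod_i(1+s_i^*)/2$ has mean at most $1$.

**Conclusion.** Since $\psi(s)=\tanh(\frac12\ln s)$, the numbers $\tau=\psi(s)$ and $\tau^*=\psi(s^*)$ satisfy

$$\psi(s/s^*)=\tau-\tau^*+\tau\tau^*\psi(s/s^*)\le\tau+\frac{\tau^2}8-\tau^*+2(\tau^*)^2 .$$

Adding (4) and (5), we obtain for every $g$

$$S(g^*,g)\le A-\frac{h(g)}{16},\qquad A=4+\ln K+9\ln\frac1\delta+\frac94\Lambda .$$

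In particular $\sup_gS(g^*,g)\le A$, so the choice of $\bar g$ gives $S(\bar g,g^*)\le A+1$. The score $S$ is antisymmetric. Hence $h(\bar g)/16\le A+S(\bar g,g^*)\le2A+1$, which is the claim. □

*Proof of Theorem 4.* We use events whose failure probabilities total $4\delta$, and replace $\delta$ by $\delta/4$ at the end. Additive constants are absorbed by $d\ln(MV)\ge\ln2$.

**(a)** Condition on the anchors and apply Lemma 7 with $w_{g,i}(y)=P_{\tilde g}(y\mid a_{i-1})$. A set of $N^2$ blocks involves at most $N^2L\le M^2$ pairs $(x,u)$ of a context and a token. Split $\mathcal G$ according to the values of $\lceil M\ln\tilde G_u(x)\rceil$ on these pairs. Within a cell, each $\ln w_{g,i}(y)$ varies by at most $L/M=1/N$.

Since $\tilde G_u(x)\in[1/(2MV),1]$, each rounded value is determined by at most $M\ln(2MV)\le M^2V$ comparisons of the form $G_u(x)>r$. Sauer's lemma gives

$$K\le(M^4V+1)^d\le(MV)^{4d}.$$

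It remains to bound $\Lambda$. Because $(1-\frac1{2M})^M\ge\frac12$,

$$\Lambda=\sum_t\ln\frac{F_{v_t}(x_t)}{\tilde G^*_{v_t}(x_t)}+\ln\prod_i\frac{Z_{g^*,i}}{Z_i}\le\mathcal R(g^*)+\ln2+\ln\prod_i\frac{Z_{g^*,i}}{Z_i}.$$

The product is the likelihood ratio of the anchor sequence under $\tilde g^*$ and under $f$. It has mean at most $1$, so it is at most $1/\delta$ with probability at least $1-\delta$. This proves (a).

**(b)** We first bound the cost of forcing the text through the anchors. The mean of $\prod_i1/Z_i$ is the number of anchor sequences of positive probability, which is at most $V^{mN}$. So with probability at least $1-\delta$,

$$\sum_i\ln\frac1{Z_i}\le Nm\ln V+\ln\frac1\delta.\tag{6}$$

For a distribution $Q$ on $\Omega_i$, let $Q_{\le t}$ be the law of its first $t$ tokens. Let $Q_{<t}F$ be the law obtained by drawing the first $t-1$ tokens from $Q$ and the next from $f$, with $a_{i-1}$ as the starting context. Define

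$$\mathcal E(Q)=\sum_{t=1}^LH^2(Q_{\le t},Q_{<t}F).$$

This is the expected sum, along a block drawn from $Q$, of the squared Hellinger distances between the next-token distributions of $Q$ and of $f$. By (1) and the chain rule,

$$\mathcal E(B_i)\le\mathrm{KL}\big(B_i\,\|\,P_f(\cdot\mid a_{i-1})\big)=\ln\frac1{Z_i}.$$

For $B=B_i$, the triangle inequality and data processing give

$$H(Q_{\le t},Q_{<t}F)\le H(B_{\le t},B_{<t}F)+2H(Q,B).$$

Therefore $\mathcal E(B_{\bar g,i})\le2\ln(1/Z_i)+8LH^2(B_{\bar g,i},B_i)$. Each of the last $m$ tokens of a pass contributes at most $2$. By (a) and (6), the expected total squared Hellinger error $\mathcal E_{\rm pass}$ of one pass satisfies

$$\frac{\mathcal E_{\rm pass}}M\le\frac{2m\ln V}L+\frac{2\ln(1/\delta)}M+\frac8N\sum_iH^2(B_{\bar g,i},B_i)+\frac{2m}M=O\left(\frac{m\ln V}L+L\Delta\right).$$

With (1), this proves the claim about the loop.

The vector $\hat G(x)$ is a weighted average of the next-token distributions that a pass uses in the context $x$, together with the uniform distribution. Before normalization, the weights are the probabilities of the corresponding histories and, for the uniform distribution, $V^{-m}$. By (1) and convexity,

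$$er(\hat g,f)\le4\mathop{\mathbb E}_{x\sim\pi_{\hat g}}H^2(\hat G(x),F(x))\le\frac{4(\mathcal E_{\rm pass}+2)}{M+m+1}.$$

This proves (b).

**(c)** To draw from $\nu$, choose $i$ uniformly, draw a block from $B_i$, and report the context and token at a uniform position. Let $\hat\nu$ be defined in the same way from the $B_{\bar g,i}$. Convexity and data processing give

$$H^2(\hat\nu,\nu)\le\frac1N\sum_iH^2(B_{\bar g,i},B_i)=O(L\Delta).$$

Finally, $\hat\mu$ is a mixture that gives $\hat\nu$ the weight $M/(M+m+1)$. Hence $H^2(\hat\mu,\nu)\le H^2(\hat\nu,\nu)+2(m+1)/M$. □

*Proof of Corollary 5.* For (i), take $g^*=f$, so that $\mathcal R(g^*)=0$, and take $L=\lceil2Cm\ln V/\epsilon\rceil$. By Theorem 4(b), it suffices that $C(d\ln(NLV)+\ln(1/\delta))/N\le\epsilon/2$. This holds for some $N=O((d\ln(dmV/\epsilon)+\ln(1/\delta))/\epsilon)$. Any further tokens are ignored.

For (ii), put $\beta=\alpha+d\ln(MV)/M$. Since $er\le2$, we may assume $\beta m\ln V\le1/4$. Then $L=\lceil\sqrt{m\ln V/\beta}\,\rceil$ is at most $M$ and at most $2\sqrt{m\ln V/\beta}$. Use the first $L\lfloor M/L\rfloor\ge M/2$ tokens.

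On these tokens, $\mathcal R(g^*)$ has mean at most $M\alpha$, since each omitted term has nonnegative mean. Its negative part has mean at most $\mathbb E\,e^{-\mathcal R(g^*)}\le1$. With $\delta=1/(2M)$ we get $\mathbb E\,\Delta=O(\beta)$, and Theorem 4(b) gives the result. □

## 5 Appendix: Proof of the Lower Bound

The hard sources write documents of length about $m/\epsilon$. Each document draws a random name and then repeats an unknown label of that name. We show that a generator with error $\epsilon$ must usually finish its documents and must use many different names. It therefore has to know the labels.

Throughout, $c\le1/200$ is small enough and $C$ is large enough. The condition $2^{-cm}\le\epsilon\le c$ then makes $m$ large. We allow any integer $d$ with $C\ln(m/\epsilon)\le d\le2^{m/200}$. Put

$$k=\lfloor m/30\rfloor,\quad\ell=6k+3,\quad R=\lfloor10^{-3}/\epsilon\rfloor,\quad D=R\ell,\quad p=120\epsilon,\quad K=2^{d-1}.$$

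These choices give $D=\Theta(m/\epsilon)$ and

$$4\ell\le m\le D\le0.007\,k/\epsilon,\qquad R\le2^k,\qquad2^{-k/4}\le\epsilon,\qquad p\le1/16.\tag{7}$$

**Lemma 8.** *There are functions $h_1,\dots,h_K:\{0,1\}^k\to\{0,1\}$ with two properties.*

1. *Each $h_j$ equals $1$ on at most a fraction $2p$ of its inputs.*
2. *For every $J\subseteq[K]$ with $|J|\ge\sqrt K$, all but at most $2^{k/2}$ inputs $z$ satisfy $\frac1{|J|}\sum_{j\in J}h_j(z)\in[p/2,3p/2]$.*

*Proof of Lemma 8.* Choose all values independently, equal to $1$ with probability $p$. Let $r=\lfloor2^{k/2}\rfloor$. Our assumptions on $d$ and $\epsilon$ give $p\sqrt K\ge24(k+1)$ and $pr\ge24(d+1)$.

For a fixed $J$ of size $n\ge\sqrt K$, the Chernoff bound shows that each input is exceptional with probability at most $2e^{-pn/12}$. Different inputs are independent. So the probability that some $J$ of size $n$ has $r$ exceptional inputs is at most

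$$K^n\left(2^{k+1}e^{-pn/12}\right)^r\le\left(Ke^{-pr/24}\right)^n\le4^{-n}.$$

These probabilities sum to at most $1/3$. The first property fails with probability at most $Ke^{-p2^k/3}\le1/4$. Hence both properties hold for some choice. □

**The sources.** A *line* is a word $110\,e_10\,e_20\cdots e_{3k}0$ of length $\ell$. Its data bits form three $k$-bit fields, in this order: a counter, a name and a payload. A *document* consists of $R$ lines with counters $0,\dots,R-1$, a common name, and arbitrary payloads. A word is *legal* if it occurs in a concatenation of documents.

In such a concatenation, $11$ occurs exactly at the starts of lines. The last $2\ell$ tokens of a legal word contain its most recent complete line, so they determine the position of the next token in its document. That token is free if it is a payload bit or a name bit of line $0$; we call the latter *fresh* name bits. Every other token is forced by the last $2\ell$ tokens. By induction, a word longer than $2\ell$ is legal exactly when all its subwords of length $2\ell+1$ are legal.

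For $j\in[K]$ and $b\in\{0,1\}$, define the source $f_{j,b}$ as follows.

- In a legal context, it writes forced tokens as required and flips a fair coin for each fresh name bit.
- In a legal context calling for a payload bit, it writes $h_j(z)$, where $z$ is the current name.
- In an illegal context, it writes $b$.

Let $\mathcal G$ consist of these sources, of which there are at most $2K=2^d$. Say that a generator $\hat g$ *serves* $j$ if $er(\hat g,f_{j,b})\le\epsilon$ for both values of $b$.

**Lemma 9.** *Every generator serves fewer than $\sqrt K$ indices.*

*Proof of Lemma 9.* Suppose that $\hat g$ serves every $j$ in a set $J$ with $|J|\ge\sqrt K$. Let $\mathcal B$ be the set of exceptional names for $J$ in Lemma 8. Let $(U_t)_{t\in\mathbb Z}$ be the stationary output of $\hat g$, let $X_t=U_{t-m:t-1}$, and let $\gamma_t$ be the conditional probability of $U_t=1$ given the past. Writing $F^{j,b}_1$ for the probability that $f_{j,b}$ outputs $1$, we have

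$$\mathbb E\big(\gamma_t-F_1^{j,b}(X_t)\big)^2\le\epsilon\qquad(j\in J,\ b\in\{0,1\}).\tag{8}$$

*The generator writes complete documents.* Add (8) for $b=0$ and $b=1$. Since $\gamma^2+(1-\gamma)^2\ge1/2$, the context $X_t$ is illegal with probability at most $4\epsilon$.

The word $U_{1-m:2D}$ is covered by at most $4D/m+2\le6D/m$ windows of length $m$, with consecutive windows overlapping in at least $2\ell$ tokens. So it is illegal with probability at most $24\epsilon D/m\le1/2$. If it is legal, a document starts at one of the positions $1,\dots,D$. Let $E$ be the event that $U_{1-m:D}$ is legal and that a document starts at position $1$. Stationarity and a union bound give

$$\mathbb P[E]\ge\frac1{2D}.\tag{9}$$

*It uses many names.* Let $t_1<\dots<t_k$ be the positions of the fresh name bits in a document starting at position $1$. Let $A_i$ be the event that $X_{t_i}$ is legal and calls for the $i$-th fresh name bit. Put $W_i=U_{t_i}$ on $A_i$, and let $W_i$ be a new fair coin otherwise. On $E$, the string $W=W_{1:k}$ is the name of the document.

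A coin of bias $\gamma$ has divergence at most $4(\gamma-\frac12)^2$ from a fair coin. By the chain rule and convexity,

$$\mathrm{KL}(W\,\|\,\mathrm{Unif})\le4\sum_{i=1}^k\mathbb E\left[\mathbf 1_{A_i}\left(\gamma_{t_i}-\tfrac12\right)^2\right]\le4\epsilon .$$

For the last step, shift every term to the same time by stationarity. The $k$ sets of contexts involved are disjoint, so (8) applies to their sum.

Now use the variational inequality $\mathbb E\,\phi(W)\le\mathrm{KL}(W\|\mathrm{Unif})+\ln\mathbb E_{\mathrm{Unif}}e^\phi$ with $\phi=\frac{k\ln2}4\mathbf 1_{\mathcal B}$. Since $|\mathcal B|\le2^{k/2}$, it gives

$$\frac{k\ln2}4\,\mathbb P[W\in\mathcal B]\le4\epsilon+2^{-k/4}\le5\epsilon .$$

By (7), $\mathbb P[W\in\mathcal B]\le29\epsilon/k\le1/(4D)$. With (9), this gives $\mathbb P[E,\ W\notin\mathcal B]\ge1/(4D)$.

*It cannot label these names correctly for all of $J$.* For each of the $Rk$ payload positions in a document, consider the legal contexts that call for that position and carry a name outside $\mathcal B$. These sets of contexts are disjoint, and each has stationary mass at least $1/(4D)$. Their total mass is at least $Rk/(4D)=k/(4\ell)\ge1/28$.

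In such a context, let $z$ be the name and let $\beta\in[p/2,3p/2]$ be the average of $h_j(z)$ over $J$. Whatever the value of $\gamma_t$,

$$\frac1{|J|}\sum_{j\in J}(\gamma_t-h_j(z))^2\ge\beta(1-\beta)\ge\frac p4 .$$

Averaging (8) over $J$ gives $\epsilon\ge p/112$. This contradicts $p=120\epsilon$. □

*Proof of Theorem 6.* **(i)** Choose $(j,b)$ uniformly, and start $f_{j,b}$ from a fixed legal context at the end of a document. Let

$$n=\left\lfloor\frac d{100\,p\ln(1/p)}\right\rfloor,\qquad\text{so that}\qquad nD=\Omega\left(\frac{md}{\epsilon^2\ln(1/\epsilon)}\right).$$

Suppose $M\le nD$. The sample stays legal, so it is a function of $n$ independent uniform names $z_1,\dots,z_n$ and of the label vector $y=(h_j(z_i))_{i\le n}$. The names are independent of $(j,b)$, and $b$ is independent of $j$ and the sample.

By Lemma 8 and Markov's inequality, $y$ has more than $16pn$ ones with probability at most $1/8$. The number of vectors with at most $16pn$ ones is at most

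$$\left(\frac e{16p}\right)^{16pn}\le e^{0.16d}\le\frac{\sqrt K}8 .$$

Fix the names and the learner's randomness. Each of these vectors then determines one output, and by Lemma 9 these outputs together serve at most $K/8$ indices. So the learner's output serves the true $j$ with probability at most $1/8+1/8=1/4$.

When the output does not serve $j$, its error exceeds $\epsilon$ for at least one value of $b$. The failure probability is therefore at least $\frac34\cdot\frac12>\frac13$ on average over $(j,b)$, and hence for some fixed $(j,b)$.

**(ii)** Use the same construction with $d=\lfloor2^{m/200}\rfloor$. Then $nD\ge2^{cm}\ge M$, so some $f_{j,b}$ defeats the learner with probability at least $1/3$.

Let $g^*$ treat forced tokens and fresh name bits as the sources $f_{j,b}$ do. It makes the first payload bit of each document equal to $1$ with probability $p$, and copies the most recent payload bit at the other payload positions. In illegal contexts it writes $0$.

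The excess log loss of $g^*$ on a document is $\ln(1/p)$ if the label is $1$, and $-\ln(1-p)$ otherwise. By Lemma 8, its mean is at most $2p\ln(1/p)+2p$ under every $f_{j,b}$. Since $M\ge m/\epsilon\ge D$, the sample meets at most $2M/D$ documents. Therefore

$$\alpha(g^*)\le\frac{4p\,(\ln(1/p)+1)}D=O\left(\frac{\epsilon^2\ln(1/\epsilon)}m\right).\qquad\square$$
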